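# Optimal Regret for Online Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In online causal discovery, a learner names one DAG from a given Markov equivalence class in each round. It then pays the Kullback–Leibler (KL) error of that DAG on an intervention chosen by an adversary. For $n$ variables and indegree $d$, Bhattacharyya, George John, Sen and Yadati (2026) reach average regret $\varepsilon$ in $\widetilde O(n^3d/\varepsilon^2)$ rounds. We reduce this to $\widetilde O(nd/\varepsilon)$ when the class contains the true graph, and to $\widetilde O(n^2d/\varepsilon^2)$ when it does not. One algorithm attains both bounds without tuning, and it runs in polynomial time for $d=O(\log n)$. A matching lower bound determines the minimax regret up to an absolute constant at every level of misspecification. The upper bound rests on the fact that Markov equivalence lets us split the regret into nonnegative local KL divergences, which the learner never has to estimate.

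## 1 Introduction

Observational data determine a causal graph only up to Markov equivalence [Verma and Pearl, 1990, Andersson et al., 1997]. The remaining edge directions must be learned from interventions. Much of the finite-sample theory lets the learner design these interventions and asks it to identify the graph [Zhou et al., 2024, Xu and Zhang, 2026]. Often, however, the experiments are chosen by others, and one needs a graph that predicts well even if it is never identified.

**The Online Causal Discovery Framework.** Bhattacharyya et al. [2026] model this situation as sequential prediction. Their learner commits to a DAG, sees an arbitrary intervention and one sample from it, and updates by Randomized Weighted Majority (RWM). Their main result, Theorem 2.1, gives average KL regret $\varepsilon$ after $\widetilde O(n^3d/\varepsilon^2)$ rounds. To our knowledge this is the best previous bound, and no lower bound was known. We determine the optimal rate.

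### 1.1 Main Contributions

Let $m\le nd$ be the number of edges that the equivalence class leaves undirected. Let $L\approx\log(1/\tau)$, where $\tau$ is the smallest conditional probability used for prediction. With the smoothing of Bhattacharyya et al. [2026] on an alphabet of size $k$, we have $L=O(\log(nk/\varepsilon))$.

1. **Upper Bound.** Our algorithm has regret at most $28mL+8\sqrt{mL\cdot\mathrm{OPT}}$, where $\mathrm{OPT}$ is the total KL loss of the best DAG. For an exactly specified model, the total loss is $O(L)$ per undirected edge, however long the stream is.
2. **Matching Lower Bound.** Both terms are necessary, already for binary variables and i.i.d. interventions.
3. **Less Observational Knowledge.** The algorithm extends to conditionals learned from the stream itself, and to a list of candidate equivalence classes.

| Rounds for average regret $\varepsilon$ | Bhattacharyya et al. [2026] | This paper |
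|---|---|---|
| Class contains the true graph | $\widetilde O(n^3d/\varepsilon^2)$ | $\Theta(ndL/\varepsilon)$ |
| Class may be wrong | $\widetilde O(n^3d/\varepsilon^2)$ | $\Theta(n^2dL^2/\varepsilon^2)$ |

### 1.2 Contrast with Earlier Approaches

RWM treats each DAG as one expert, following Bhattacharyya et al. [2025]. Its bound therefore multiplies a loss range of order $n$ by the square root of the log-size of the class. A Bayesian mixture of DAGs has regret at most $\log n!$ [Cesa-Bianchi and Lugosi, 2006], but it does not name a graph. Our lower bound shows that the distinction matters: for $d=n-1$, naming a single DAG costs $\Theta(n^2L)$.

Our algorithm is built from known parts. We regularize the marginals of components, as in Component Hedge [Koolen et al., 2010]. The components are the family variables of Jaakkola et al. [2010] and Cussens et al. [2017]. The tuning rule is that of AdaHedge and AdaFTRL [de Rooij et al., 2014, Orabona and Pál, 2018]. The standard analysis of this combination gives only a $1/\varepsilon^2$ rate.

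For the fast rate we use loss shifting, which Jin et al. [2021] developed for Markov decision processes. We combine it with the known passage from exponential-moment conditions and second-order bounds to fast rates [van Erven et al., 2015, Koolen et al., 2016]. The new step is the choice of shift. Score equivalence [Chickering, 1995], applied to the unknown interventional distribution, makes the moment condition hold for every family separately. The lower-bound construction is also new.

## 2 Technical Overview

### 2.1 Online Causal Discovery

The variables take values in $[k]$, and logarithms are natural. The learner is given a completed partially directed acyclic graph (CPDAG) $C$ on $[n]$ with $m\ge1$ undirected edges. The DAGs of its class $\mathsf{EXT}(C)$ have indegree at most $d$. Equivalent DAGs have the same maximum indegree (Lemma A.3), so this is also the class $\mathsf{EXT}_d(C)$ of Bhattacharyya et al. [2026].

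A *family* is a pair $(i,R)$ such that $R=\mathsf{Pa}_D(i)$ for some $D\in\mathsf{EXT}(C)$. Each family has a conditional probability table $p_t(x_i\mid x_R)$ with entries at least $\tau$. The tables may be fixed or may depend on the rounds before $t$. Put $L=\max\{2,\log(1/\tau)\}$.

An intervention $I$ consists of a target set, also written $I$, and values for the targets. On assignments that agree with these values, a DAG $D$ predicts
$$\widehat P_{D,I}(x)=\prod_{i\notin I}p_t(x_i\mid x_{\mathsf{Pa}_D(i)}).$$

Round $t$ proceeds as follows.

1. The learner draws $D_t\in\mathsf{EXT}(C)$.
2. Knowing the past but not this draw, the environment picks an intervention $I_t$ and a distribution $Q_t$ on the assignments that agree with it.
3. The learner sees $I_t$ and one sample $x^{(t)}\sim Q_t$.

In Bhattacharyya et al. [2026], $Q_t$ is the true interventional distribution $P^*_{\mathrm{do}(I_t)}$. We allow any $Q_t$. Define $K_t(D)=d_{\mathrm{KL}}(Q_t\|\widehat P_{D,I_t})$ and
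$$\mathrm{OPT}_T=\min_{G\in\mathsf{EXT}(C)}\mathbb E\sum_{t=1}^TK_t(G),\qquad \mathrm{Reg}_T=\mathbb E\sum_{t=1}^TK_t(D_t)-\mathrm{OPT}_T .$$

Call a vertex *active* if it meets an undirected edge, and let $\nu\le2m$ be the number of active vertices. Let $\mathcal F_i$ be the set of families of an active vertex $i$, and let $\mathcal F=\bigcup_i\mathcal F_i$. Write $\chi_D\in\{0,1\}^{\mathcal F}$ for the indicator of the families of $D$, and $\mathcal W$ for the convex hull of these indicators. The observed local losses are
$$\ell_t(i,R)=-\mathbb I[i\notin I_t]\,\log p_t\big(x^{(t)}_i\mid x^{(t)}_R\big)\in[0,L].$$

> **Algorithm 1: Regularized Family Marginals**
>
> Set $A=2m$, $\psi(w)=A+\sum_{f}w_f\log w_f$, $S_0=0$, $\lambda_1=1$ and $\zeta_t=1/(4t^2)$. For $t=1,2,\dots$:
>
> 1. Let $w_t$ minimize $F_t(w)=\langle S_{t-1},w\rangle+\lambda_t\psi(w)$ over $\mathcal W$.
> 2. Draw $D_t$ so that the mean $\tilde w_t$ of $\chi_{D_t}$ satisfies $\|\tilde w_t-w_t\|_1\le\zeta_t$.
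> 3. Observe $\ell_t$, and let $\delta_t=\max_{w\in\mathcal W}\{\langle\ell_t,w_t-w\rangle+F_t(w_t)-F_t(w)\}$.
> 4. Compute $\tilde\delta_t$ with $\max\{0,\delta_t-\zeta_t\}\le\tilde\delta_t\le\delta_t$.
> 5. Set $S_t=S_{t-1}+\ell_t$ and $\lambda_{t+1}=\lambda_t+\tilde\delta_t/A$.

Because of the tolerances $\zeta_t$, neither $w_t$ nor $\delta_t$ has to be computed exactly. The algorithm does not need to know $T$, $\tau$ or $\mathrm{OPT}_T$.

### 2.2 Bypassing the Slow Rate

**Theorem 2.1.** *For every environment and every $T$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le28\,mL+8\sqrt{mL\cdot\mathrm{OPT}_T}.$$
*In particular, if $\mathrm{OPT}_T\le\kappa T$, then $\mathrm{Reg}_T/T\le\varepsilon$ whenever $T\ge\max\{56mL/\varepsilon,\ 256\kappa mL/\varepsilon^2\}$.*

Since $K_t\le nL$, we may always take $\kappa=nL$. This gives the second row of the table.

For the first row, suppose the true DAG $G^*$ lies in $\mathsf{EXT}(C)$ and the observational distribution $P^*$ has full support. For $\varepsilon\le1$, use the tables $(1-k\tau)P^*(x_i\mid x_R)+\tau$ with $\tau=\varepsilon/(2nk)$. Then $K_t(G^*)\le-n\log(1-k\tau)\le\varepsilon$, so $256mL/\varepsilon$ rounds suffice. The clipped tables of Bhattacharyya et al. [2026, Lemmas B.5 and B.6] also give $\kappa\le\varepsilon$.

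Call $P$ *$\tau$-positive* if $P(x_i\mid x_{[n]\setminus\{i\}})\ge\tau$ for all $i$ and $x$. By averaging, all conditionals $P(x_i\mid x_R)$ are then at least $\tau$. If $P^*$ is $\tau$-positive, no smoothing is needed, $\mathrm{OPT}_T=0$, and the total expected loss is at most $28mL$.

The proof replaces $\ell_t$, in the analysis only, by
$$z_t(i,R)=\ell_t(i,R)+\log Q_t\big(x_i^{(t)}\mid x_R^{(t)}\big). \tag{1}$$
The added terms have the same sum over all DAGs in the class, so the algorithm behaves identically on $\ell_t$ and $z_t$. Each coordinate of $z_t$ is a log-likelihood ratio. Its mean is a conditional KL divergence, and its contribution to the second-order term of the regret is at most $L$ times that mean. The second-order term is thus bounded by $L$ times the learner's own KL loss, and solving the resulting inequality gives the theorem.

### 2.3 A Matching Lower Bound

**Theorem 2.2.** *There are absolute constants $c,\tau_0>0$ with the following property. Let $1\le d<n$, $\tau\le\tau_0$, $T\ge d$ and $0\le\kappa\le nL$. There is a CPDAG $C$ of indegree at most $d$ on $n$ binary variables, and a $\tau$-positive distribution $P$ that is Markov to $C$ and whose conditionals are the tables, such that every learner faces some i.i.d. environment with*
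$$\mathrm{OPT}_T\le\kappa T\qquad\text{and}\qquad\mathrm{Reg}_T\ge c\big(ndL+\sqrt{ndL\cdot\kappa T}\big).$$
*For $\kappa=0$, the environment is the causal Bayesian network $(G^*,P)$ for some $G^*\in\mathsf{EXT}(C)$.*

Together, the two theorems show that the minimax regret is $\Theta(ndL+\sqrt{ndL\,\kappa T})$. For $\kappa>0$ our basic environment has hidden variables. Proposition C.2 removes them when $n\ge\max\{5,2d\}$.

A clique on $d+1$ vertices hides only $O(d\log d)$ bits, so the difficulty is to make it cost $d^2L$. We build a clique with $\Theta(d)$ *hubs* and $\Theta(d)$ *outputs*. Each hub lies either before or after all the outputs. An intervention reveals the position of one hub only, and a wrong guess costs $\Omega(L)$ at every output. One further intervention penalizes every ordering that tries to hedge between the two guesses.

### 2.4 Online-to-Batch Conversion and Limited Observational Knowledge

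**Corollary 2.3 (Batch learning).** *Suppose the tables are fixed, the interventions are i.i.d. from $\mu$, and $Q_t=P^*_{\mathrm{do}(I_t)}$. Let $\mathcal K(D)=\mathbb E_{I\sim\mu}\,d_{\mathrm{KL}}(P^*_{\mathrm{do}(I)}\|\widehat P_{D,I})$ and $\kappa=\min_D\mathcal K(D)$. For $\sigma$ uniform on $[T]$,*
$$\mathbb E\,\mathcal K(D_\sigma)\le\kappa+28mL/T+8\sqrt{\kappa mL/T}.$$

**Corollary 2.4 (Unknown conditionals).** *Suppose the samples come from a causal Bayesian network on some $G^*\in\mathsf{EXT}(C)$, and the learner knows only $C$. With add-one tables estimated from the stream, Algorithm 1 has $\mathbb E\sum_{t\le T}K_t(D_t)=O(nk^{d+1}\log(T+k))$.*

**Corollary 2.5 (Several CPDAGs).** *Given $M\ge2$ CPDAGs with at most $m$ undirected edges each, a learner can name one DAG per round from the union of their classes with regret $O(\Xi+\sqrt{\Xi\cdot\mathrm{OPT}_T})$ against that union, where $\Xi=(m+n\log M)L$.*

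**Organization of the paper.** Section 3 describes the implementation, and Section 4 lists open questions. All proofs are in the appendix.

## 3 Computationally efficient optimization and sampling

**Theorem 3.1.** *Round $t$ of Algorithm 1 can be implemented with $\mathrm{poly}(n,2^d,t,L)$ table lookups and real arithmetic operations, counting a logarithm as one operation.*

We reduce each round to linear optimization over $\mathsf{EXT}(C)$ by the Frank–Wolfe method. Its output is an explicit convex combination of DAGs, so sampling is immediate.

For linear optimization, let $U$ be the graph of undirected edges of $C$. Let $N(H)$ be the set of $U$-neighbors of $H$ that lie outside $H$. A *piece* is a nonempty connected vertex set $H$ of $U$ for which $N(H)$ is a clique, possibly empty. Given costs on the families, define
$$\mathrm{opt}(H)=\min_{v}\Big\{\mathrm{cost}\big(v,\ N(H)\cup\mathsf{Pa}_C(v)\big)+\sum_{H'}\mathrm{opt}(H')\Big\}. \tag{2}$$
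Here $v$ ranges over the vertices of $H$ adjacent to all of $N(H)$, and $H'$ ranges over the components of $U[H\setminus\{v\}]$. This is a min-sum form of the root-picking recursion of He et al. [2015]. Appendix E shows that there are $O(n^22^d)$ pieces, and that summing $\mathrm{opt}$ over the components of $U$ gives the minimum cost of a DAG.

## 4 Conclusion and Open Questions

We have determined the minimax KL regret of online causal discovery up to a constant factor, and attained it in polynomial time for $d=O(\log n)$. Three questions remain.

- **Individual classes.** The bound is tight in the worst case over CPDAGs with given $n$ and $d$. Which graph parameter gives the regret of each particular CPDAG?
- **Faster updates.** Our polynomial running time is larger than that of the RWM sampler for small $d$, and we have not run experiments. Can one dynamic-programming pass per round achieve the same regret?
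- **Large cliques.** Can the factor $2^{O(d)}$ in the running time be avoided when the tables are given by an oracle?

# Appendix

## A Additional Preliminaries

An edge $i\to j$ is *covered* if $\mathsf{Pa}(j)=\mathsf{Pa}(i)\cup\{i\}$.

**Fact A.1** [Chickering, 1995]. *Any two Markov equivalent DAGs are joined by a sequence of covered-edge reversals that stays within their class.*

**Fact A.2** [Andersson et al., 1997; see also Wienöbst et al., 2023]. *The DAGs of $\mathsf{EXT}(C)$ are exactly those obtained by keeping the directed edges of $C$ and orienting $U$ acyclically so that the $U$-parents of each vertex form a clique of $U$.*

The next lemma is standard. Note that $Q$ need not be Markov to $C$.

**Lemma A.3 (Score equivalence).** *Let $Q$ be any distribution on $[k]^n$, and let $Q(x)>0$. Then $\widetilde Q(x)=\prod_iQ(x_i\mid x_{\mathsf{Pa}_D(i)})$ is the same for all $D\in\mathsf{EXT}(C)$. So is the maximum indegree of $D$.*

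*Proof.* Reverse a covered edge $i\to j$ with $\mathsf{Pa}(i)=R$. Only the factors of $i$ and $j$ change, and their product is $Q(x_i,x_j\mid x_R)$ both before and after. The two indegrees are swapped. Now apply Fact A.1. ∎

**Lemma A.4.** *Let $\phi(z)=e^{-z}-1+z$. If $L\ge2$, $z\le L$ and $0<\eta\le1$, then $\phi(\eta z)\le L\eta^2\phi(z)$.*

*Proof.* The function $\phi(z)/z^2=\int_0^1(1-u)e^{-uz}\,du$ is decreasing. Hence $\phi(\eta z)\le\eta^2\phi(z)$ for $z\le0$.

For $z\ge0$, the function $(2+z)\phi(z)-z^2=(2+z)e^{-z}-2+z$ vanishes at $0$ and has derivative $1-(1+z)e^{-z}\ge0$. Therefore
$$\phi(\eta z)\le\eta^2z^2/2\le\eta^2(1+L/2)\phi(z)\le L\eta^2\phi(z).\qquad∎$$

## B Online Causal Discovery

We analyze Algorithm 1 in a slightly more general setting, which Corollary 2.5 also uses. Let $\mathcal F$ be a disjoint union of groups $\mathcal F_1,\dots,\mathcal F_\nu$. Each action $D$ selects one element from each group, and each element is selected by some action. The losses lie in $[0,L]^{\mathcal F}$ with $L\ge2$, and
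$$A\ge\max\Big\{\nu,\ \sum_i\log|\mathcal F_i|\Big\}.$$
Every $w\in\mathcal W$ restricts to a probability vector on each group. Hence $0\le\psi\le A$ on $\mathcal W$, and $0\le\delta_t\le\langle\ell_t,w_t\rangle\le\nu L$.

The first lemma is the AdaFTRL argument of Orabona and Pál [2018], with tolerances added.

**Lemma B.1.** *Let $V=\sum_{t\le T}\lambda_t\delta_t$ and $\beta=A+2\nu L+\frac12$. For every $u\in\mathcal W$,*
$$\sum_{t\le T}\langle\ell_t,w_t-u\rangle\le\beta+\sqrt{8AV}.$$

*Proof.* Let $\Phi(S,\lambda)=\min_{w\in\mathcal W}\{\langle S,w\rangle+\lambda\psi(w)\}$. By the definition of $\delta_t$,
$$\langle\ell_t,w_t\rangle=\delta_t+\Phi(S_t,\lambda_t)-\Phi(S_{t-1},\lambda_t). \tag{3}$$
Since $\psi\ge0$, we have $\Phi(S_t,\lambda_t)\le\Phi(S_t,\lambda_{t+1})$ and $\Phi(0,1)\ge0$.

Put $\Lambda=A\lambda_{T+1}=A+\sum_t\tilde\delta_t$. Then $\Phi(S_T,\lambda_{T+1})\le\langle S_T,u\rangle+\Lambda$. Summing (3) and using $\sum_t\zeta_t\le\frac12$ gives
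$$\sum_t\langle\ell_t,w_t-u\rangle\le2\Lambda-A+\tfrac12 .$$
Telescoping $(A\lambda_{t+1})^2-(A\lambda_t)^2$ gives
$$\Lambda^2=A^2+\sum_t\big(2A\lambda_t\tilde\delta_t+\tilde\delta_t^2\big)\le A^2+2AV+\nu L\Lambda .$$
Thus $\Lambda\le\nu L+A+\sqrt{2AV}$, and the claim follows. ∎

Call $z\in\mathbb R^{\mathcal F}$ a *shift* of $\ell_t$ if $\langle z-\ell_t,w\rangle$ is constant on $\mathcal W$.

**Lemma B.2.** *For every shift $z$ of $\ell_t$, we have $\delta_t\le\lambda_t\sum_fw_{t,f}\,\phi(z_f/\lambda_t)$.*

*Proof.* The polytope $\mathcal W$ contains a strictly positive point, and $y\log y$ has slope $-\infty$ at $0$. So $w_t$ is strictly positive. First-order optimality then gives, for $w\in\mathcal W$,
$$F_t(w)-F_t(w_t)\ge\lambda_t\sum_f\Big(w_f\log\frac{w_f}{w_{t,f}}-w_f+w_{t,f}\Big). \tag{4}$$
Also $\langle\ell_t,w_t-w\rangle=\langle z,w_t-w\rangle$ on $\mathcal W$. Substitute both relations into the definition of $\delta_t$, and enlarge the domain of the maximum to all $w\ge0$. The maximizer is then $w_f=w_{t,f}e^{-z_f/\lambda_t}$, and its value is the stated bound. ∎

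Let $\mathbb E_t$ condition on the past and on the environment's choice in round $t$, but not on $D_t$ or the current sample. Under $\mathbb E_t$, both $w_t$ and $\lambda_t$ are fixed, and $\mathbb E_t\chi_{D_t}=\tilde w_t$.

**Lemma B.3.** *Suppose each $\ell_t$ has a random shift $z_t$ with $z_t(f)\le L$ and $\mathbb E_te^{-z_t(f)}\le1$ for all $f$. Put $e_t=\mathbb E_tz_t$. Fix an action $G$, and let $Y=\mathbb E\sum_{t\le T}\langle e_t,\chi_G\rangle$. Then $e_t\ge0$, and*
$$\mathbb E\sum_{t\le T}\langle e_t,\chi_{D_t}-\chi_G\rangle\le14AL+\sqrt{32ALY}.$$

*Proof.* Jensen's inequality gives $e_t(f)\ge0$. The hypotheses also give $e_t(f)\le L$ and $\mathbb E_t\phi(z_t(f))\le e_t(f)$. Since $\lambda_t\ge1$, Lemmas B.2 and A.4 yield
$$\mathbb E_t[\lambda_t\delta_t]\le L\sum_fw_{t,f}\,\mathbb E_t\phi(z_t(f))\le L\langle e_t,w_t\rangle. \tag{5}$$

Let $r=\mathbb E\sum_t\langle e_t,w_t-\chi_G\rangle$. Since $z_t$ is a shift, $r=\mathbb E\sum_t\langle\ell_t,w_t-\chi_G\rangle$. By (5), $\mathbb EV\le L(Y+r)$. If $r\ge0$, then Lemma B.1 and Jensen's inequality give
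$$r\le\beta+\sqrt{8AL(Y+r)}\le\beta+\sqrt{8ALY}+4AL+r/2 .$$
So in every case $r\le2\beta+8AL+\sqrt{32ALY}$.

Replacing $w_t$ by $\tilde w_t$ adds at most $L\sum_t\zeta_t\le L/2$. Finally, $2\beta+L/2\le6AL$, because $A\ge\nu\ge1$ and $L\ge2$. ∎

**Proof of Theorem 2.1.** We have $\nu\le2m$ and $|\mathcal F_i|\le2^{\deg_U(i)}$, so $A=2m$ is admissible. Define $z_t$ by (1), and put $e_t=\mathbb E_tz_t$, for all families including those of inactive vertices.

Inactive vertices have the same family in every DAG. By Lemma A.3, the restriction of $z_t$ to $\mathcal F$ is therefore a shift of $\ell_t$. Clearly $z_t\le\ell_t\le L$. If $i\in I_t$, then $z_t(i,R)=0$. If $i\notin I_t$, then
$$\mathbb E_te^{-z_t(i,R)}=\sum_{x_R}Q_t(x_R)\sum_{x_i:\,Q_t(x_i,x_R)>0}p_t(x_i\mid x_R)\le1 .$$
So Lemma B.3 applies, and $e_t\ge0$ on all families.

With $\widetilde Q_t$ as in Lemma A.3,
$$K_t(D)=\mathbb E_t\log\frac{Q_t(x^{(t)})}{\widetilde Q_t(x^{(t)})}+\sum_{i=1}^ne_t(i,\mathsf{Pa}_D(i)).$$
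The first term is nonnegative, because $\widetilde Q_t$ has total mass at most $1$ on the support of $Q_t$. Hence $K_t(D)=\langle e_t,\chi_D\rangle+c_t$, where $c_t\ge0$ does not depend on $D$.

Let $G$ attain $\mathrm{OPT}_T$. Then the left side in Lemma B.3 equals $\mathrm{Reg}_T$, and $Y\le\mathrm{OPT}_T$. Substituting $A=2m$ proves the bound. The stated condition on $T$ makes each of its two terms at most $\varepsilon T/2$. ∎

**Remark B.4 (Arbitrary classes).** For any class of DAGs of indegree at most $d$, equivalent or not, take $\nu=n$ and $A=n\max\{1,d\log n\}$. Lemma B.2 with $z=\ell_t$ gives $\lambda_t\delta_t\le nL^2/2$. By Lemma B.1, $O(n^2dL^2\log n/\varepsilon^2)$ rounds then suffice for $\varepsilon\le1$. This is the usual Component Hedge rate, and we make no efficiency claim for it.

## C The Lower Bound

### C.1 One Clique

We identify a complete DAG with an ordering $\prec$ of its vertices. Write $P_{D,J}$ for the prediction of $D$ under the intervention $J$ when the tables are the conditionals of $P$.

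**Lemma C.1.** *Let $\tau$ be sufficiently small, let $d\ge1$, and let $a=\max\{1,\lfloor d/4\rfloor\}$. There exist*

- *a number $\Delta\in[L/7,L]$ and an integer $s$ with $2a\le s\le\min\{5a,d+1\}$,*
- *a $\tau$-positive $P$ on $\{0,1\}^s$ and orderings $G_b$ for $b\in\{0,1\}^a$,*
- *interventions $J_0,\dots,J_a$ and distributions $Q_0$ and $Q_h^0,Q_h^1$ for $h\in[a]$,*

*such that the following hold for all $b$, all $h\in[a]$ and all $c\in\{0,1\}$.*

*(i) $P_{G_b,J_0}=Q_0$, $\ P_{G_b,J_h}=Q_h^{b_h}$, and $d_{\mathrm{KL}}(Q_h^c\|Q_h^{1-c})=a\Delta$.*

*(ii) Every ordering $D$ has nonnegative numbers $u(D),N_h^0(D),N_h^1(D)$, which sum to $a$ for each $h$, with*
$$d_{\mathrm{KL}}(Q_0\|P_{D,J_0})\ge u(D)\Delta/5,\qquad d_{\mathrm{KL}}(Q_h^c\|P_{D,J_h})\ge N_h^{1-c}(D)\,\Delta .$$

*Proof.* Set $\theta=\tau^{1/3}$ and
$$\Gamma=\frac{1-\theta-\theta^2}{\theta-\theta^2},\qquad q=\frac1{1+\sqrt\Gamma},\qquad\rho=q(1-\theta)+(1-q)\theta .$$
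Let $\Delta=(1-2\rho)\log\frac{1-\rho}\rho$. This is the KL divergence between $\mathrm{Ber}(\rho)$ and $\mathrm{Ber}(1-\rho)$, in either direction. As $\tau\to0$, both $q$ and $\rho$ are $(1+o(1))\sqrt\theta$, so $\Delta=(\frac12+o(1))\log\frac1\theta=(\frac16+o(1))L$. None of these quantities depends on $d$.

**The case $d\le3$.** Use one hub and one output, with
$$P(1,1)=\rho(1-\rho),\qquad P(1,0)=P(0,1)=\rho^2,\qquad P(0,0)=1-\rho-\rho^2 .$$
All four entries exceed $\tau$. Let $J_0$ fix both variables, and let $J_1$ set the hub to $1$. Under $J_1$, the output is $\mathrm{Ber}(1-\rho)$ if the hub comes first (the ordering $G_1$), and $\mathrm{Ber}(\rho)$ otherwise (the ordering $G_0$). Take $u=0$ and $N_1^c(D)=\mathbb I[D=G_c]$.

**The distribution for $d\ge4$.** The $s=4a+1$ variables are a gate $g$ and $2a$ pairs $(y_j,r_j)$. Of the $y_j$, $a$ are hubs $y_h$ with $h\in[a]$, and $a$ are outputs $y_o$. We define $P$ as a marginal, using an auxiliary bit $Z$ that is not part of the causal model. Let
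$$\Pr[g=1]=\theta,\qquad\Pr[Z=1\mid g=1]=\tfrac12,\qquad\Pr[Z=1\mid g=0]=q .$$
Given $(g,Z)$, the pairs are independent with the following law.

| $(y,r)$ | $(1,1)$ | $(0,1)$ | $(1,0)$ | $(0,0)$ |
|---|---|---|---|---|
| $Z=1$ | $\theta^2$ | $\theta^3$ | $1-\theta-\theta^2$ | $\theta-\theta^3$ |
| $Z=0$ | $\theta^2$ | $\theta^3$ | $\theta-\theta^2$ | $1-\theta-\theta^3$ |

Given $Z$, every outcome of a pair or of the gate has probability at least $\theta^3$. So $P$ is $\tau$-positive.

Each $y_j$ equals $Z$ with probability $1-\theta$. Observing part of a pair multiplies the odds of $Z=1$ by the following factor:

- $1$, if we see $r_j$ alone, or both variables with $r_j=1$;
- $\Gamma$, if we see $(y_j,r_j)=(1,0)$;
- $\big(\frac{1-\theta}\theta\big)^{2y_j-1}$, if we see $y_j$ alone.

Thus $r_j=1$ erases the evidence carried by $y_j$.

**The interventions.** Each intervention fixes everything except the outputs $y_o$, and sets every $r_o=1$.

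- $J_0$ sets $g=1$ and every hub pair to $(0,1)$.
- $J_h$ sets $g=0$, the pair $(y_h,r_h)$ to $(1,0)$, and the other hub pairs to $(0,1)$.

**Clean outputs.** In an ordering $D$, a pair $j\ne o$ *leaks to* $o$ if $y_j\prec y_o\prec r_j$. The output $o$ is *clean* if $g\prec y_o\prec r_o$ and no pair leaks to it.

Given $g=0$, the odds of $Z=1$ are $\Gamma^{-1/2}$, and a pair equal to $(1,0)$ raises them to $\Gamma^{1/2}$. So, whatever the values of the other outputs, the prediction for a clean output is:

- $\mathrm{Ber}(1/2)$ under $J_0$;
- $\mathrm{Ber}(1-\rho)$ under $J_h$ if $y_h\prec y_o$;
- $\mathrm{Ber}(\rho)$ under $J_h$ if $y_o\prec y_h$.

Let $G_b$ list $g$, then all $r_h$, then the hubs with $b_h=1$, then $y_o,r_o$ one pair at a time, and finally the hubs with $b_h=0$. Every output is clean in $G_b$. This proves (i), where the outputs are i.i.d. $\mathrm{Ber}(1/2)$ under $Q_0$, i.i.d. $\mathrm{Ber}(\rho)$ under $Q_h^0$, and i.i.d. $\mathrm{Ber}(1-\rho)$ under $Q_h^1$.

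Let $u(D)$ count the unclean outputs. Let $N_h^c(D)$ count the clean outputs with $\mathbb I[y_h\prec y_o]=c$. By the chain rule, each divergence in (ii) is a sum of nonnegative terms, one per output. Under $Q_h^c$, each output counted by $N_h^{1-c}$ contributes $\Delta$. This proves the second inequality in (ii).

**Unclean outputs.** Consider $J_0$ and an unclean output $o$. We claim that, with probability at least $1/2$ over the other outputs, the prediction gives some value of $y_o$ probability at most $2\sqrt\theta$.

If $r_o\prec y_o$, the predicted probability of $y_o=0$ is $\theta^3/(\theta^2+\theta^3)\le\theta$. Otherwise, the predicted probability of $y_o=1$ is within $\theta$ of the posterior probability $\pi$ of $Z=1$. There are two cases.

- *Another output leaks to $o$.* Flipping that fair bit changes the odds by the factor $(\frac{1-\theta}\theta)^2$. For at least one of its two values, $\pi\le\theta$ or $\pi\ge1-\theta$.
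- *No output leaks to $o$.* Then a hub leaks, or $y_o\prec g$. Before counting leaks, the probability of $Z=1$ is $1/2$ if $g$ is seen and at most $q+\theta$ if it is not. Each leaking hub multiplies the odds by $\theta/(1-\theta)$. So $\pi\le q+\theta$, and $q+2\theta\le2\sqrt\theta$ for small $\theta$.

This proves the claim. Since $y_o$ is an independent fair bit under $Q_0$, its term in the divergence is at least
$$\tfrac12\Big(\tfrac12\log\tfrac1{2\sqrt\theta}-\log2\Big)=\big(\tfrac18-o(1)\big)\log\tfrac1\theta\ge\Delta/5 .\qquad∎$$

### C.2 Proof of Theorem 2.2

**The environments.** Take $B=\lfloor n/s\rfloor$ independent copies of the clique, called blocks, and let any remaining variables be isolated fair bits. Let $C$ be the resulting undirected graph. Then $n/10\le Ba\le n/2$ and $d/7\le a\le d$. Put
$$\alpha=\max\Big\{\frac a{6T},\ \frac\kappa{6nL}\Big\}\le\frac16,\qquad\gamma=\sqrt{\frac a{6T\alpha}}\le1 .$$

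The environments are indexed by $b\in\{0,1\}^{B\times a}$. In each round, draw $h=0$ with probability $1-\alpha$, and otherwise draw $h$ uniformly from $[a]$. Apply $J_h$ in every block.

- If $h=0$, sample every block from $Q_0$.
- If $h\ge1$, each block $j$ independently draws a bit $c_j$, equal to $b_{j,h}$ with probability $(1+\gamma)/2$, and is sampled from $Q_h^{c_j}$.

Write $\mathcal K_b(D)$ for the expected loss of $D$ in one round, and $G_b$ for the DAG that orders block $j$ according to row $j$ of $b$.

If $\alpha=a/(6T)$, which holds when $\kappa=0$, then $\gamma=1$. The environment is then the causal Bayesian network $(G_b,P)$, and $\mathcal K_b(G_b)=0$. Otherwise, convexity of KL gives $\mathcal K_b(G_b)\le\alpha Ba\Delta/2\le\alpha nL\le\kappa$. In both cases $\mathrm{OPT}_T\le\kappa T$.

**Excess loss.** Consider one block and drop its index. The difference between the losses of two DAGs is linear in the sampling distribution. By Lemma C.1, the excess loss of $D$ over $G_b$ under $J_h$ is therefore at least
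$$\tfrac{1+\gamma}2N_h^{1-b_h}\Delta+\tfrac{1-\gamma}2\big(N_h^{b_h}-a\big)\Delta=\Big(\gamma N_h^{1-b_h}-\tfrac{1-\gamma}2u\Big)\Delta .$$
Under $J_0$ the excess is at least $u\Delta/5$. We average over $h$, using $(1-\alpha)/5\ge\alpha$ and $(1+\gamma)/2\ge\gamma$, and then sum over the blocks. With $D^{(j)}$ the restriction of $D$ to block $j$, this gives
$$\mathcal K_b(D)-\mathcal K_b(G_b)\ge\frac{\alpha\gamma\Delta}a\sum_{j=1}^B\sum_{h=1}^a\Big(a-N_h^{b_{j,h}}(D^{(j)})\Big). \tag{6}$$
Every summand is nonnegative, so $G_b$ is optimal.

**Testing.** We use Assouad's method. Let $b$ and $b'$ differ only at $(j,h)$. Suppose the learner is even shown the bits $c_1,\dots,c_B$ in each round. The Hellinger affinity between the two laws of one round is then
$$1-\frac\alpha a\Big(1-\sqrt{1-\gamma^2}\Big)\ge1-\frac{\alpha\gamma^2}a=1-\frac1{6T}.$$
For a history of at most $T$ rounds, the affinity is at least $5/6$. Le Cam's inequality states that $\sum\min(\mathbb P,\mathbb P')\ge\frac12(\sum\sqrt{\mathbb P\mathbb P'})^2$ [Tsybakov, 2009, Lemma 2.3]. So the two laws of the history have common mass at least $1/3$.

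Since $(a-N_h^0)+(a-N_h^1)\ge a$, the expectations of the $(j,h)$ summand of (6) at $D_t$, under $b$ and under $b'$, add up to at least $a/3$. For uniform $b$ and every $t\le T+1$, we obtain
$$\mathbb E\big[\mathcal K_b(D_t)-\mathcal K_b(G_b)\big]\ge\frac{Ba\,\alpha\gamma\Delta}6\ge\frac1{2520}\max\Big\{\frac{naL}T,\ \sqrt{\frac{naL\kappa}T}\Big\}. \tag{7}$$
Sum over $t\le T$, use $a\ge d/7$, and choose a $b$ whose regret is at least the average. ∎

Inequality (7) has two further consequences. At $t=T+1$, it shows that the rate in Corollary 2.3 is optimal among batch learners. With $T=d$, it shows that horizons shorter than $d$ have average regret $\Omega(nL)$. The lower bounds in the table therefore hold whenever $\varepsilon/(nL)$ is below an absolute constant.

### C.3 Removing the Hidden Variables

**Proposition C.2.** *If $n\ge\max\{5,2d\}$, the two inequalities of Theorem 2.2 also hold, with a smaller $c$, for environments that are fully observed causal Bayesian networks whose exact observational conditionals are the tables. The supplied CPDAG $C$ may then be incorrect.*

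*Proof.* If $\gamma>1/2$, then $\alpha\gamma<a/(3T)$, and the instance with $\kappa=0$ loses only a factor of $2$ in (7). So assume $\gamma\le1/2$.

Add to each block a switch $\omega$ and bits $v_h,c_h$ for $h\in[a]$, all isolated in $C$. A block now has at most $\min\{n,8a\}$ variables, so $Ba\ge n/16$. The true network generates a block in three stages.

1. The pairs $(v_h,c_h)$ are independent, with
$$\Pr[v_h=1]=\tfrac14,\qquad\Pr[c_h=1]=\tfrac{1-\gamma}2,\qquad\Pr[c_h=1\mid v_h=1]=\tfrac{1+\gamma}2 .$$
The edge is $v_h\to c_h$ if $b_h=1$, and $c_h\to v_h$ otherwise. Under $\mathrm{do}(v_h=1)$, the bit $c_h$ equals $b_h$ with probability $(1+\gamma)/2$.
2. The original non-output variables are drawn from their marginal under $P$. Call their assignment $x$ *special* if it is imposed by some $J_h$ that leaves the outputs free.
3. If $x$ is not special, then $\omega$ is fair and the outputs follow $P(\cdot\mid x)$. If $x$ is special for $J_h$, let $Q=Q_h^{c_h}$, or $Q=Q_0$ when $h=0$, and let $\Pr[\omega=1]=\tau^a$. The outputs follow $Q$ if $\omega=1$, and $(P(\cdot\mid x)-\tau^aQ)/(1-\tau^a)$ if $\omega=0$. The latter is a distribution because $P$ is $\tau$-positive.

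The observational law does not depend on $b$, and its marginal on the original block is $P$. Special assignments have total probability at most $1/2$, so the tables of the new variables have entries at least $1/4$.

Extend $J_h$ by setting $\omega=1$, every $v_{h'}=1$, and $c_{h'}=0$ for all $h'\ne h$. The outputs then have the same law as in Section C.2. The only new observation is $c_h$, which the testing argument already showed to the learner. All DAGs predict it in the same way, so (6) is unchanged. Finally,
$$\mathcal K_b(G_b)\le\alpha B(\log4+a\Delta/2)\le\alpha nL\le\kappa.\qquad∎$$

## D Online-to-Batch Causal Discovery and Extensions

**Proof of Corollary 2.3.** Since $I_t$ is independent of $D_t$, we have $\mathbb EK_t(D_t)=\mathbb E\mathcal K(D_t)$. Also $\mathrm{OPT}_T=\kappa T$. Divide the bound of Theorem 2.1 by $T$. ∎

**Proof of Corollary 2.4.** For a family $(i,R)$ and a value $x_R$, consider the $N$ earlier rounds in which $i$ was not a target and $R$ took that value. If $N_y$ of them had $x_i=y$, set $p_t(y\mid x_R)=(N_y+1)/(N+k)$. Through round $T$ we may take $\tau=1/(T+k)$.

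On a sequence of length $N$ with counts $N_1,\dots,N_k$, these predictions multiply to
$$\binom{N+k-1}{k-1}^{-1}\binom N{N_1,\dots,N_k}^{-1}.$$
Any i.i.d. law gives that sequence probability at most $\binom N{N_1,\dots,N_k}^{-1}$. So on this sequence, the log-likelihood ratio of the true mechanism to the tables is at most $(k-1)\log(T+1)$.

The DAG $G^*$ has at most $nk^d$ pairs consisting of a vertex and a parent value. Summing over them and taking expectations gives $\mathrm{OPT}_T\le nk^{d+1}\log(T+1)$. By Theorem 2.1, the total loss is at most $2\,\mathrm{OPT}_T+44mL$. Since $m\le nd\le nk^{d+1}$, the claim follows. ∎

**Proof of Corollary 2.5.** Run one copy of Algorithm 1 for each CPDAG, and let $D_t^j$ be the proposal of copy $j$. A class with no undirected edge proposes its only DAG. Choose among the proposals with one more copy, in the setting of Appendix B. This copy has a single group $[M]$, the parameter $A=\max\{1,\log M\}$, and the losses $-\log\widehat P_{D_t^j,I_t}(x^{(t)})\in[0,nL]$.

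Include the proposals in the conditioning $\mathbb E_t$. Adding $\log Q_t(x^{(t)})$ to every coordinate is then a shift that satisfies Lemma B.3, with $nL$ in place of $L$ and $e_t(j)=K_t(D_t^j)$.

The copy whose class contains the best DAG has expected total loss
$$Y\le\mathrm{OPT}_T+28mL+8\sqrt{mL\,\mathrm{OPT}_T}\le2\,\mathrm{OPT}_T+44mL .$$
By Lemma B.3, the combined learner loses at most $14AnL+\sqrt{32AnLY}$ more than this copy. Adding the two regret bounds proves the claim. ∎

## E Optimization and Sampling over a Markov Equivalence Class

An *arrangement* of a piece $H$ is an acyclic orientation of the $U$-edges meeting $H$ with two properties: the edges from $N(H)$ point into $H$, and the parents of each vertex of $H$ form a clique. By Fact A.2, a DAG in $\mathsf{EXT}(C)$ is exactly a choice of one arrangement for each component of $U$.

**Lemma E.1.** *The arrangements of a piece $H$ are exactly those obtained as follows. Choose $v\in H$ adjacent to all of $N(H)$, give it the parents $N(H)$, and choose an arrangement of each component of $U[H\setminus\{v\}]$. These components are pieces.*

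*Proof.* Given such a $v$, each component $H'$ has $N(H')\subseteq N(H)\cup\{v\}$, which is a clique. So $H'$ is a piece. The combined orientation is acyclic and its parent sets are cliques.

Conversely, take an arrangement, and let $v$ be a source of its restriction to $H$. Let $x\in N(H)$ have a neighbor $y\in H$, and take a shortest path $v=y_0,\dots,y_j=y$ in $U[H]$. Its first edge points away from $v$. So does every later edge, since otherwise some $y_l$ would have the nonadjacent parents $y_{l-1}$ and $y_{l+1}$.

If $j\ge1$, then $x$ and $y_{j-1}$ are both parents of $y_j$, so they are adjacent. Repeating this along the path shows that $x$ is adjacent to $v$. Thus $v$ has parent set $N(H)$, and the orientation restricts to an arrangement of each component of $U[H\setminus\{v\}]$. ∎

**Proof of Theorem 3.1.**

*Linear optimization.* Lemma E.1 proves the recursion (2). In a fixed DAG of the class, a nonempty clique consists of its last vertex and some of that vertex's parents. So $U$ has at most $n2^d$ nonempty cliques. A piece $H$ is a component of $U-N(H)$, so there are at most $n(n2^d+1)$ pieces.

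A family is determined by a clique of $U$ and one of its vertices, so $|\mathcal F|\le n(d+1)2^d$. With memoization, (2) minimizes any linear function over $\mathcal W$ in $\mathrm{poly}(n,2^d)$ time. To list $\mathcal F$, give each candidate pair in turn the cost $-1$ and all other pairs the cost $0$.

*Convex optimization.* We use the following guarantee for the Frank–Wolfe method [Jaggi, 2013]. Let a convex function have a $\Theta$-Lipschitz gradient on a polytope of Euclidean diameter $\varrho$. After $N$ linear minimizations, the method returns an explicit convex combination of vertices whose value is within $2\Theta\varrho^2/(N+2)$ of the minimum.

To minimize $\langle S,w\rangle+\lambda\psi(w)$ to accuracy $\xi\le1$, replace each $w_f\log w_f$ by $(w_f+\sigma)\log(w_f+\sigma)$, where $\sigma=(\xi/(24\lambda|\mathcal F|))^2$. Since $|1+\log y|\le3/\sqrt y$ on $(0,2]$, each such term changes by at most $6\sqrt\sigma$. The objective therefore changes by at most $\xi/4$.

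The new gradient is $(\lambda/\sigma)$-Lipschitz, and $\varrho^2\le2n$. So $\lceil8n\lambda/(\sigma\xi)\rceil$ iterations give a $\xi$-optimal convex combination of DAGs. In round $t$ we have $\lambda_t\le1+tL$.

*Meeting the tolerances.* Let $\tilde w$ be $\xi$-optimal for $F_t$. By (4), Pinsker's inequality on each group, and the Cauchy–Schwarz inequality, $\|\tilde w-w_t\|_1\le\sqrt{2\nu\xi}$. Taking $\xi=\zeta_t^2/(2\nu)$ and sampling from the convex combination implements Step 2.

Once $\ell_t$ is known, solve both minimizations in (3) to accuracy $\xi$. This estimates $\delta_t$ to within $2\xi+\|\ell_t\|_\infty\sqrt{2\nu\xi}$, and an inverse-polynomial $\xi$ makes that error at most $\zeta_t/2$. Subtracting $\zeta_t/2$ from the estimate and taking the positive part gives a valid $\tilde\delta_t$ for Step 4. ∎
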